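# On the Number of Iterations of k-Means on Unweighted Points on a Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case number of iterations of Lloyd's $k$-means method on $n$ points of the real line when $k$ is fixed. This number is known to be linear in $n$ for $k<5$, and the best published lower bound is linear for every $k$. We show that for every $\delta>0$ there is a $k$ for which the method can take $n^{2-\delta}$ iterations. The points are distinct and unweighted, no tie occurs, and no cluster becomes empty. The exponent $2$ cannot be exceeded. The proof simulates chains of linear threshold units exactly by unweighted point sets of nearly linear size, and then builds a chain that re-uses its states through nested counters.

## 1 Introduction

The $k$-means method of Lloyd (1982) is among the most widely used algorithms of unsupervised learning. Its one-dimensional case is the classical procedure for designing scalar quantizers, and it remains a fast alternative to exact dynamic programming (see Grønlund et al., 2017). Its running time is governed by the number of iterations, and Dasgupta (2003) posed the problem of determining that number.

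In two or more dimensions the worst case is well understood. Inaba et al. (1994) gave the upper bound $n^{O(kd)}$ in dimension $d$. Arthur and Vassilvitskii (2006) found superpolynomial instances, and Vattani (2011) found exponential instances in the plane.

These constructions do not apply on the line. There, Dasgupta (2003) proved an $O(n)$ bound for $k<5$. Har-Peled and Sadri (2005) gave an $\Omega(n)$ example with two centers, and an upper bound that depends on the spread of the data. Manthey and van Rhijn (2024) showed that the related Hartigan–Wong method can be exponential on the line, and noted that all known non-trivial lower bounds for Lloyd's method need two dimensions. It has thus remained open whether Dasgupta's linear bound holds for every fixed $k$.

We show that it does not, and that the worst-case exponent tends to $2$ as the constant $k$ grows.

It is essential that the points are unweighted. Exponential lower bounds can be designed with weights, which are afterwards replaced by copies of points. In our setting the copies would cancel the gain. A mean depends nonlinearly on the number of points in its cluster. Making it linear to the accuracy of one point, over a range of $m$ points, by adding weight takes about $m^2$ copies. We instead cancel the nonlinearity to any fixed order with a constant number of additional clusters.

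Our construction builds on two earlier ideas. Boundaries that advance slowly by themselves appear in Har-Peled and Sadri (2005). Gadgets that reset other gadgets appear in Arthur and Vassilvitskii (2006) and Vattani (2011). The comparison arguments are instances of the no-passing principle for elastic chains (Middleton, 1992).

## 2 Lloyd's Method and Threshold Chains

In this section we reduce the problem to the construction of a simpler dynamical system. All proofs are in the appendices.

### 2.1 Definitions

The input consists of $n$ distinct real points and $k$ distinct centers. An *iteration* assigns each point to a nearest center, and then moves the center of each nonempty cluster to the mean of that cluster. We write $T_k(n)$ for the largest possible number of iterations in which some center moves.

The following upper bound shows what a lower bound can hope to achieve.

**Proposition 1.** *$T_k(n)\le kn(n+1)$.*

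### 2.2 Chains

**Definition 2.** Fix positive integers $p$, $H$ and $1/\gamma$. A *chain* is a row of *cells* $j=1,\dots,J$ with positions $y_j(t)\in(\gamma/H)\mathbb Z$. The *force* on cell $j$ is $F_j=\alpha_jy_{j-1}+\beta_jy_{j+1}$, with missing neighbors omitted. The *couplings* $\alpha_j,\beta_j$ are positive multiples of $1/H$ and are at most $H$. A *run* is a solution, for all $t\in\mathbb Z$, of

$$y_j(t+1)=f_j\big(y_j(t)+\gamma F_j(t-p)+e_j(t)\big).\tag{1}$$

The *response* $f_j$ is nondecreasing. The *echo* $e_j(t)$ is a fixed function of the last $p$ increments of $y_j$, with $|e_j|\le\gamma/(10H)$.

A run is *balanced* if there are constants $s_j\in[0,H]$ and $c_j$ such that always

$$|y_j(t+1)-y_j(t)|\le\gamma H,\qquad |F_j(t)-s_jy_j(t)-c_j|\le H.$$

Its *range* on $[0,T]$ is the maximum of $|y_j(t)-y_j(0)|$ over all $j$ and $0\le t\le T$.

### 2.3 Realization by Unweighted Points

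Each cell is represented by a boundary between two clusters. Between consecutive cells we place $p$ further boundaries, which transmit the force and correct its nonlinearity. The delay and the echo in (1) are side effects of this transmission.

**Theorem 3.** *For every $p\ge5$ there are positive integers $A,A'$ such that the following holds for all large $H$ and $\gamma=H^{-A}$. Given the couplings of a chain with $J\ge2$ cells, one can choose its echoes so that every balanced run, for any responses, is realized as follows.*

*If the run has range at most $R\ge1$ on $[0,T]$, there is an input with*

$$k=(J-1)(p+1)+2\ \text{ centers and }\ k\big\lceil (H^{A'}R)^{1+1/(p-2)}\big\rceil\ \text{ points}$$

*on which Lloyd's method changes the clustering at every step of $[0,T]$ at which a cell moves. No tie occurs and no cluster becomes empty.*

## 3 Long Runs of Chains

It remains to find a run whose length is about the square of its range.

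### 3.1 Illustration of the Construction

The middle cell of the chain, called the *clock*, sweeps up and down an interval of length about $m$. After each sweep, one of the two end cells takes a step that reverses the force on the clock. Hence $m$ steps of the end cells pay for $m^2$ steps of the clock.

The difficulty is that influence in a chain is monotone. A rising clock cannot cause an end cell to fall. Some cell must therefore keep falling throughout each upward sweep, and no single cell has enough range to do so in all sweeps.

We connect the clock to each end cell by an *arm* with $K$ levels, which counts in base $\rho$. At any time one level falls slowly. When a level has fallen $\rho$ times, the next level takes over, and in the meantime the clock lifts the exhausted levels. Each level re-uses the whole motion of the levels before it, so the arm stays active while the clock advances by $m=\rho^{K-1}$. The return sweep resets the arm.

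### 3.2 Formal Result

**Theorem 4.** *Fix $K\ge3$, $p\ge5$ and $A\ge1$. For every large integer $\rho$ there are an integer $H\in[\rho,\rho^9]$ and couplings for a chain of $4K+3$ cells with the following property. Put $\gamma=H^{-A}$ and $m=\rho^{K-1}$. For every choice of echoes there are responses, a balanced run and a time $T$ such that, on $[0,T]$, the range is at most $Hm$ and cells move in at least $m^2$ steps.*

## 4 The Number of Iterations

Taking first $p$ and then $K$ large gives our main result.

**Theorem 5.** *For every $\delta>0$ there is a $k$ such that, for all large $n$, Lloyd's method with $k$ centers takes at least $n^{2-\delta}$ iterations on some set of $n$ distinct unweighted real points. No tie occurs and no cluster becomes empty.*

Together with Proposition 1, this determines the limiting exponent.

**Corollary 6.** *Both $\liminf_n \log T_k(n)/\log n$ and $\limsup_n \log T_k(n)/\log n$ tend to $2$ as $k\to\infty$. If $k=k(n)\to\infty$ and $k=n^{o(1)}$, then $T_k(n)=n^{2+o(1)}$.*

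## 5 Conclusions and Outlook

A constant number of centers is enough to make Lloyd's method take nearly quadratically many iterations on the line, without weights or degeneracies. The constant is very large, and we have not tried to reduce it. Our results do not identify the least $k$ for which $T_k(n)$ is superlinear. They also leave the exponent between $2$ and $3$ when $k$ may be proportional to $n$.

## A The Upper Bound

*Proof of Proposition 1.* The argument is a discrete relative of the lap-number principle (Matano, 1982).

Let the points be $x_1<\dots<x_n$. The centers stay distinct, so each nonempty cluster is a block $[a,b]$ of consecutive points. Write $\mu(a,b)$ for its mean. By symmetry it suffices to show that, for a fixed block, a center with cluster $[a,b]$ moves to the right at most $k$ times.

Choose $\theta<\mu(a,b)$ larger than every initial center and block mean that lies below $\mu(a,b)$. We build abutting open intervals, each symmetric about a data point called its *anchor*.

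- Start with $(\theta,2x_b-\theta)$ and, if $a>1$, with $(2x_{a-1}-\theta,\theta)$.
- If the last interval has anchor $x_i$ and right end $\theta'$, take the least $i'>i$ with $\mu(i+1,i')>\theta'$ and append $(\theta',2x_{i'}-\theta')$. Stop when there is no such $i'$.
- If $a>1$, extend to the left symmetrically.

For generic $\theta$, no endpoint is a block mean. Consecutive anchors $x_i<x_{i'}$ and their common endpoint $\theta'$ satisfy $\mu(i,i'-1)<\theta'<\mu(i+1,i')$. The mean is increasing in both arguments. Together with the stopping rule, this shows that a block containing an anchor has its mean in the interval of one of its anchors.

If an interval contains a center, its anchor is assigned to a center in that interval. Hence the number of occupied intervals is at most the number of clusters containing an anchor. This in turn is at most the number of occupied intervals after the update.

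When a center with cluster $[a,b]$ moves right, it starts outside the interval of its only anchor $x_b$, so the first inequality is strict. At most $k$ intervals can be occupied, which proves the claim. ∎

## B Realization of Chains

*Proof of Theorem 3.* We write $\Pi$ for any factor $H^{O(1)}$ whose exponent depends only on $p$. Shift the positions so that $y(0)=0$. Then $|F_j-s_jy_j|\le2H$.

### B.1 A linear model

Insert a *link* of $p$ *relays* between each two consecutive cells. This gives $k-1$ variables $z_i$. At cell $j$ put $z=\omega_jy_j$, with scales $\omega_j>0$ to be chosen. The relays of a link obey

$$z_i(t+1)=\kappa\,\big(z_{i-1}(t)+2z_i(t)+z_{i+1}(t)\big),$$

where $\kappa$ is small and depends on the link. If the ends of the link are held at $z$ and $z'$, the steady value of its $i$-th relay is

$$L_i=\frac{z\sinh((p+1-i)\vartheta)+z'\sinh(i\vartheta)}{\sinh((p+1)\vartheta)},\qquad 2+2\cosh\vartheta=1/\kappa .$$

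Write $L_1=\chi'z+\chi z'$. Let $\lambda_j\in[2,3]$ be $2$ plus the numbers $\chi'$ of the links adjacent to cell $j$. For the link from $j$ to $j+1$ we require

$$\chi\,\omega_{j+1}=\gamma\beta_j\lambda_j\omega_j,\qquad \chi\,\omega_j=\gamma\alpha_{j+1}\lambda_{j+1}\omega_{j+1}.$$

Suitable scales exist if $\chi=\gamma\sqrt{\beta_j\alpha_{j+1}\lambda_j\lambda_{j+1}}$ on every link. The right sides define a continuous self-map of the product of the intervals $\gamma\sqrt{\beta_j\alpha_{j+1}}\,[2,3]$. Brouwer's theorem gives a solution. It has $\kappa^p\le\chi\le3\gamma H$, and adjacent scales differ by a factor at most $2H$.

Drive the relays by the given run. The relay next to a cell is a weighted sum of past values of the two ends of its link. The weights at lag $l$ are at most $(4\kappa)^l$. They sum to $\chi'$ for the near end and to $\chi$ for the far end, and for the far end they vanish when $l<p$.

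Define the input $I_j$ of cell $j$ as $z_{\rm left}+2z+z_{\rm right}$, divided by $\lambda_j\omega_j$. With $\bar\kappa$ the largest $\kappa$, we obtain

$$I_j(t)=y_j(t)+\gamma F_j(t-p)+\tilde e_j(t)+O(\gamma^2H^3\bar\kappa).$$

Here $\tilde e_j$ is a linear combination of the last $p$ increments of $y_j$ with coefficients $O(\bar\kappa)$.

The number $y_j+\gamma F_j$ lies in $\iota\mathbb Z$, where $\iota=\gamma^2/H^2$. Over all balanced runs, $\tilde e_j$ takes at most $(2H^2+1)^p$ values. Choose $\theta_j\in[0,\iota)$ so that each value of $\tilde e_j+\theta_j$ is at distance at least $\frac12\iota(2H^2+1)^{-p}$ from $\iota\mathbb Z$. Define the echo as $\tilde e_j+\theta_j$ rounded down to $\iota\mathbb Z$, and as $0$ if some increment exceeds $\gamma H$ in size.

Take $A=p(2p+6)+2$. Then $\bar\kappa\le H^{-2p-6}$, so the echo obeys its bound and the remainder above is negligible against this distance. Consequently:

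> (R) For a fixed factor $\Pi_0$, if $|I-I_j(t)|\le1/\Pi_0$, then $I+\theta_j\notin\iota\mathbb Z$, and rounding it down to $\iota\mathbb Z$ gives the argument of $f_j$ in (1).

From now on $1/\gamma$ and $1/\kappa$ are bounded by factors $\Pi$.

### B.2 Cancelling the nonlinearity

One lattice step of a cell will consist of $B$ points, where $B$ is a power of $H$ chosen below. Give cell $j$ the radius $\omega_j\gamma/(BH)$, and give each relay the radius of the cell to its left. Call these radii $r_1,\dots,r_{k-1}$. Choose reference centers with $a_{i+1}-a_i=2r_i$, and put $b_i=a_i+r_i$.

We first use a continuous model in which each reference cluster has mass $1$ and mean $a_i$. Let $v_i$ be the signed mass by which boundary $i$ has moved to the right, with $v_0=v_k=0$. The mass with index $v$ lies at $x_i(v)$, where

$$x_i(v)=\begin{cases}b_i+\frac12\lambda_j(1+\gamma s_j)r_iv&\text{at cell }j,\\[2pt] b_i+\frac{r_i}{2\kappa}v+\sum_{d=3}^{p-1}t_{i,d}\,v^{d-1}&\text{at a relay.}\end{cases}$$

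The mean of cluster $i$ and the change in its $k$-means cost are

$$\mu_i=a_i+\frac{\int_0^{v_i}(x_i-a_i)-\int_0^{v_{i-1}}(x_{i-1}-a_i)}{1+v_i-v_{i-1}},$$

$$W_i=\int_0^{v_i}(x_i-a_i)^2-\int_0^{v_{i-1}}(x_{i-1}-a_i)^2-(1+v_i-v_{i-1})(\mu_i-a_i)^2 .$$

To first order, $\mu_i=a_i+r_{i-1}v_{i-1}+r_iv_i$. With $G_i=\mu_i+\mu_{i+1}-2x_i(v_i)$, differentiation gives

$$\partial_{v_i}\textstyle\sum_l W_l=-(\mu_{i+1}-\mu_i)\,G_i.\tag{2}$$

Consider the sum of the $W_l$ over the clusters of one link, counting the two extreme clusters with their adjacent links. At the origin its gradient in the relay variables vanishes, and its Hessian in these variables is diagonally dominant. So its critical point in the relay variables is a formal power series in the two end variables, with linear terms proportional to the forms $L_i$. Let $\widehat W$ be the critical value.

Changing $t_{i,d}$ by $t$ changes the sum by $4r_it\,v_i^d/d$ plus terms of higher degree. Hence it leaves $\widehat W$ unchanged below degree $d$, and in degree $d$ it adds a nonzero constant times $tL_i^d$.

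The $d$-th powers of $d+1$ pairwise non-proportional linear forms span the binary forms of degree $d$. This is the Vandermonde argument familiar from ridge approximation (see Pinkus, 1999). We can therefore cancel, in turn, all terms of $\widehat W$ of degrees $3,\dots,p-1$.

The ratio of the two coefficients of $L_i$ at least doubles from one relay to the next. Thus the Vandermonde systems have inverses bounded by $\Pi$. After dividing lengths by the local radius, all coefficients produced in these finitely many steps are bounded by $\Pi$.

Truncate the relay series at degree $p-2$. This extends any values of the cell variables to a vector $\bar v$. Suppose $|\bar v|_\infty\le\eta$, where $\eta$ is below a suitable $1/\Pi$. By (2) and Taylor's theorem,

$$G_i(\bar v)=\big(1+O(\Pi\eta)\big)G_i^{\rm lin}+O(\Pi r_i\eta^{p-1}).\tag{3}$$

Here $G_i^{\rm lin}$ is the linear part in the cell variables, and it vanishes at relays.

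### B.3 The points

Each reference cluster will have $N$ points. At time $t$, give cell $j$ the value $v=BHy_j(t)/(\gamma N)$, and let $\bar v(t)$ be the extension. At that cell,

$$NG^{\rm lin}=\lambda_j\omega_j\gamma(F_j-s_jy_j)=O(\Pi Br_i).$$

All masses that occur below are at most $\eta=\Pi BR/N$ in size. Once $B$ is fixed, we take $N=\lceil(H^{A'}R)^{1+1/(p-2)}\rceil$, with $A'$ so large that every term $\Pi B\eta$ and $\Pi N\eta^{p-1}$ is at most $1$.

There are three kinds of points.

- At a relay, put one point at $x_i((u+\frac12)/N)$ for each integer $|u|\le\eta N$.
- At cell $j$, consider each lattice step $(y,y+\gamma/H)$ crossed during $[0,T]$. Let $I^*$ be the least element of $\iota\mathbb Z$ with $f_j(I^*)>y$. Put $B$ points at $b_i+\lambda_j\omega_j(I^*-\theta_j)/(2N)$.
- Assign the points with $u<0$ or $y<0$ to the cluster on their left, and the others to the cluster on their right. Fill each cluster to size $N$ with points at one location, chosen so that its mean is $a_i$.

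For large $A'$, the filling points and all means are within a small fraction of the adjacent radii from the $a_i$. So the filling points never change cluster, and the points at boundary $i$ move only between clusters $i$ and $i+1$.

Each $I^*$ lies between two consecutive arguments of $f_j$ in the run. By balance, $I^*=(1+\gamma s_j)y+O(\Pi\gamma)$. Every boundary point is therefore within $\Pi Br_i/N$ of its position in the continuous model. Summing over at most $\eta N$ points, the true means differ from those of the model by $O(\Pi r_i/N)$.

### B.4 Tracking the run

Let $u_i(t)$ be the signed number of points by which boundary $i$ has moved, and put $d=u-N\bar v$. Let $\zeta_i=(z_i-L_i)/r_i=O(\Pi B)$ be the lag of a relay in the linear model.

We prove by induction that $d=0$ at cells and $|d_i-\zeta_i|\le\Pi$ at relays, with $\Pi$ independent of $B$. We arrange this at time $0$ by rounding, and we start Lloyd's method from the means of that clustering.

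Expanding about $\bar v(t)$, the true means satisfy

$$N(\mu_i+\mu_{i+1})=2Nx_i(\bar v_i)+NG_i(\bar v)+r_{i-1}d_{i-1}+2r_id_i+r_{i+1}d_{i+1}+O(\Pi r_i).\tag{4}$$

At a relay, the next count solves $2x_i(u/N)=\mu_i+\mu_{i+1}$ up to rounding. Also, the increment of $N\bar v_i$ in one step differs from that of $L_i/r_i$ by $O(\Pi B\eta)$. So (3) and (4) give

$$d_i(t+1)=\kappa\,(d_{i-1}+2d_i+d_{i+1})(t)-\frac{L_i(t+1)-L_i(t)}{r_i}+O(\Pi).$$

The lag $\zeta$ obeys the same recursion without the error term. Since $4\kappa<1/2$, the bound on $d-\zeta$ persists.

At cell $j$, equations (3) and (4) give

$$\frac{N(\mu_i+\mu_{i+1}-2b_i)}{\lambda_j\omega_j}=I_j(t)+O(\Pi/B).$$

Choose $B$ so that this error is below $1/\Pi_0$. By (R), the groups of $B$ points assigned to the left are exactly those of the steps below $y_j(t+1)$. This completes the induction.

All estimates survive moving each point by at most $\min_ir_i/N$. After a generic move of this size the points are distinct, and no point is the midpoint of the means of two disjoint subsets. Thus no tie occurs. ∎

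## C Construction of the Long Run

This appendix proves Theorem 4. We let $\rho\to\infty$, and constants in $O(\cdot)$ may depend on $K$ and $p$. For $M\in\{600\rho^7,900\rho^7\}$ put

$$\sigma=\rho^{-3},\qquad \varepsilon=\gamma/M,\qquad \tau=1/\varepsilon,\qquad \Delta=\rho^6/\gamma=o(\tau).$$

Because of the delay, a hypothesis on a starting configuration is understood to hold for $p+1$ consecutive steps. Configurations are compared coordinatewise.

### C.1 Profiles

A *profile* is a nondecreasing step function $V$ whose jumps, called *sites*, lie in $\varepsilon\mathbb Z$. It defines the response

$$f(I)=\tfrac\varepsilon2+\max\{v\in\varepsilon(\mathbb Z+\tfrac12):\ v+\gamma V(v)<I\}.$$

Let a cell move from $y$ to $y'$ under the delayed force $F$. The echo is at most $\varepsilon/10$, so the following hold for lattice points $z'<z$.

**(a)** If $F\le V(z+)-\sigma$, then $y'\le\max(z,y-\gamma\sigma/2)$. If $F\ge V(z-)+\sigma$, then $y'\ge\min(z,y+\gamma\sigma/2)$.

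**(b)** Suppose $V=F^\circ+1/M$ on $(z',z)$. If $F\ge F^\circ$, then $y'\ge\min(y,z)-\varepsilon$. If $F\le F^\circ$ and $z'<y\le z$, then $y'\le y-\varepsilon$.

### C.2 The arm

Put

$$g=60000,\quad C=g/4,\quad D=g^4/4,\quad E=g^4\rho,\quad a=4g/E,\quad h=(\rho-1)g,\quad \ell_n=nE-h-1/\rho .$$

An *arm* is a row of cells $Y_1,P_2,Y_2,\dots,Y_K,P_{K+1},Y_{K+1}=Z$, driven by an external variable $x$. The forces are

$$F(Y_1)=g^2x+gP_2,\quad F(Y_i)=P_i+gP_{i+1},\quad F(P_i)=aY_{i-1}+Y_i,\quad F(Z)=P_{K+1}.$$

The profile of $P_i$ is $\lceil y\rceil-a(h+\frac1{2\rho})$. Thus $P_i$ is driven towards the integer part of

$$S_i=a\big(Y_{i-1}+h+\tfrac1{2\rho}\big)+Y_i .$$

For large $\rho$ we have $a/(2\rho)>2\sigma$, $ah>2/\rho$ and $a(h+5g+1)<10^{-8}$.

Put $\nu_1=ga$, and $\nu_i=1+g/\rho+ga$ for $2\le i\le K$. On $(\ell_0,\ell_1)$, the profile of $Y_1$ is $\nu_1\lfloor y\rfloor$, and that of $Y_i$ for $2\le i\le K$ is

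$$V(y)=\begin{cases}-h-\frac12,&\ell_0<y<-h,\\ -dg-1+1/M,&-(d+1)g<y<-dg,\quad 0\le d\le\rho-2,\\ \nu_i\lfloor y\rfloor+g^2/2,&0<y<5g,\\ \max\{\nu_i\lfloor y\rfloor+g^2/2,\ g^2+8.5g\},&5g<y<\ell_1.\end{cases}$$

Extend these by $V(y+E)=V(y)+\nu_iE+4g\rho$. They are nondecreasing, and $|V(y)-\nu_iy-4g\rho n|\le2g^2$ on $(\ell_n,\ell_{n+1})$.

The profile of $Z$ is $-1+1/M$ on $(-E,0)$, extended by $V(y+E)=V(y)+E+4gD$.

Let $\mathcal I_j$ be the segment $Y_1,\dots,Y_j,P_{j+1}$, with boundary values $x$ and $Y_{j+1}$. Define the *phases*

$$\psi_i=x/\rho^{i-1}+Y_{i+1}/g .$$

Let $s$ denote the mean slope of a profile. The equations $F=sy$ on $\mathcal I_j$ have the *linear solution*

$$Y_i=EC\psi_i/\rho=ECx/\rho^i+DY_{i+1},\qquad P_i=aY_{i-1}+Y_i .$$

Suppose a linear solution has all $P_i$ integral and $Y_1,\dots,Y_j$ divisible by $E$. Then adding it is a symmetry of the dynamics of $\mathcal I_j$. We use two such translations.

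- The translation $\mathbf u_j$ has $x=\rho^{j-1}$ and $Y_{j+1}=-g$. It has $Y_j=0$ and $P_{j+1}=-g$, and its earlier entries are nonnegative. We extend it by zero beyond $Y_{j+1}$.
- The translation $\mathbf w$ has $x=0$ and $Z=E$. It is a symmetry of the whole arm, and its entry at every cell is at least $E$.

### C.3 Rest states

Fix boundary values for a segment. A configuration $z$ is

- a *ceiling* if $F(z)\le V(z+)-\sigma$ at every cell,
- a *floor* if $F(z)\ge V(z-)+\sigma$ at every cell,
- a *rest state* if it consists of sites and $V(z-)-\sigma\le F(z)\le V(z+)+\sigma$ at every cell.

By (a), a segment stays below a ceiling as long as its boundary values stay below the fixed ones. The same holds for floors with the order reversed.

**Lemma 7.** *Every rest state of $\mathcal I_j$ has the following properties, for $i\le j$.*

1. *$|F(Y_i)-\nu_iY_i-g^2\psi_i|\le10g$.*
2. *If $\psi_i<n\rho/C-3$, then $Y_i\le\ell_n$. If $\psi_i>n\rho/C+3$, then $Y_i\ge\ell_{n+1}$. Hence $|Y_i-EC\psi_i/\rho|\le2E$, and the state is within $O(\rho)$ of the linear solution.*
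3. *If $x\le-0.001$ and $Y_{j+1}\le0$, then $Y_1\le\ell_0$, $P_2\le-1$, and all other cells are at most $0$.*

*Proof.* In a rest state $P_i-\sigma\le S_i\le P_i+1+\sigma$, so $|P_i-aY_{i-1}-Y_i|\le1$. This gives part 1 for $i=1$.

Part 1 and the bound on $V-\nu_iy$ give part 2 for the same $i$, since $4g\rho=g^2\rho/C$. Part 2 for $i-1$ gives

$$|aY_{i-1}-g^2x/\rho^{i-1}-gY_i/\rho|\le8g,$$

which yields part 1 for $i$.

For part 3, work inward from $Y_{j+1}$. For $i\ge2$ we have $V-\nu_iy\ge g^2/2-2$ on $y>0$, so $\psi_i\le0$ forces $Y_i\le0$. For $i=1$ we have $V-\nu_1y\ge-1$ on $y>\ell_0$, so $\psi_1\le-0.001$ forces $Y_1\le\ell_0$. The bounds on the $P_i$ follow. ∎

**Lemma 8.** *Suppose the boundary values of $\mathcal I_j$ stay below fixed values, and the segment starts within $O(\rho)$ of the linear solution for those values. Then, from $\Delta$ steps on, it lies below a rest state for those values. The same holds with the order reversed. In that case the rest state can be taken above any given floor that lies below the starting configuration and within $O(\rho)$ of it.*

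*Proof.* Given a ceiling $z$, lower each coordinate to the least site $y$ with $V(y+)\ge F(z)+\sigma$. The result is again a ceiling, and a fixed point of this operation is a rest state.

The vector $\mathbf w$ is positive, solves $F=sy$, and has a positive outer boundary value. Hence the matrix of $sy-F$ on the segment has a nonnegative inverse. The profiles differ from linear functions by bounded amounts, so ceilings exist and are bounded below. Repeated lowering therefore ends at a ceiling that is a rest state.

By Lemma 7, adding $O(1)$ copies of $\mathbf w$ to this state gives a ceiling above the starting configuration. Lower that ceiling repeatedly. Only $O(\rho)$ sites lie between it and the final rest state, so there are $O(\rho)$ rounds. By (a), the segment follows each round within $O(\rho/(\gamma\sigma))$ steps. The total is $O(\rho^5/\gamma)\le\Delta$.

Floors are treated symmetrically. For the last claim, start from the given floor. ∎

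### C.4 Counting

Write $0\le q<m$ as $q=\sum_{i=2}^Kd_i\rho^{i-2}$ with digits $0\le d_i<\rho$, and put $d_{K+1}=0$. Let $j\ge2$ be the least index with $d_j<\rho-1$.

For $i\le K$, *frame $i$* means the coordinates obtained by subtracting $\sum_{l>i}d_l\mathbf u_{l-1}$, which is a symmetry of $\mathcal I_i$. Passing from frame $i$ to frame $i-1$ adds $d_ig$ to $P_i$ and $Y_i$, and leaves $Y_{i-1}$ unchanged.

Define the configuration $\Sigma_q$ by $Z=0$ and, in frame $i$,

$$(Y_i,P_{i+1})=\begin{cases}(\ell_0,\,-1),&i<j,\\(-d_ig,\,0),&i\ge j.\end{cases}$$

We call $Y_j$ the *timer*. The arm is *in state $\Sigma_q$ with reading $\xi$* if it equals $\Sigma_q$, except that the timer is lower by $\xi$.

In frame $i$, the force on $Y_i$ in $\Sigma_q$ is as follows.

| Level | $i=1$ | $1<i<j$ | $i=j$ | $i>j$ |
|---|---|---|---|---|
| Force | $g^2(x-q)-g$ | $-h-1-g$ | $-d_jg-1$ | $-d_ig$ |

Here and below, $x-q$ refers to the original coordinates. For readings in $[0,0.999]$, every $S_i$ has integer part $P_i$ and is farther than $\sigma$ from the integers. Comparing with the profiles, and using (a) and (b), gives two facts.

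**(U)** For $x-q\le-0.001$, the configuration $\Sigma_q$ is a ceiling of the arm.

**(L)** For $x-q\ge-1.1$, an arm above $\Sigma_q$ stays above it at all cells except the timer, as long as the reading is at most $0.999$. During that time the reading grows by at most $\varepsilon$ per step.

**Lemma 9.** *Let $q<m-1$. Suppose the arm is in state $\Sigma_q$ with reading $\xi\le0.75$ and $x-q\ge-1.05$. Let $t^*$ be the time $(1-\xi)\tau$ steps later. Suppose that, up to an error $o(1)$, $x$ advances at a constant speed in $[0.94,1.06]/\tau$, with*

$$x(t^*)-q=\begin{cases}-0.01,&j=2,\\ \phantom{-}0.02,&j>2.\end{cases}$$

*Then at time $t^*+0.002\tau$ the arm is in state $\Sigma_{q+1}$ with reading at most $0.01$, and $x-(q+1)\in[-1.02,-0.97]$.*

*Proof.* **The timer is undisturbed.** We claim that $Y_{j-1}\le5g$ and $P_j\le-1$ throughout, in frame $j-1$. For $j=2$ this is (U).

For $j>2$, (U) applies until the reading exceeds $0.9$. From then on we use induction on time. The bound on $Y_{j-1}$ gives $S_j<-0.8$, which preserves $P_j\le-1$.

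It also gives $\psi_{j-2}\le\rho+5$. By Lemmas 7 and 8 applied to $\mathcal I_{j-2}$, we get $Y_{j-2}\le\ell_{C+1}$ and $P_{j-1}\le g^2+9g$. Thus $F(Y_{j-1})\le g^2+8g$, which preserves $Y_{j-1}\le5g$.

By the claim and (L), the cell $P_j$ and all cells beyond the timer stand still until the reading is $0.999$. The reading grows by exactly $\varepsilon$ per step.

**The exhausted levels are lifted.** Let $j>2$. We have $x-q\ge0.001$ before the reading reaches $0.99$. By Lemma 8, after $\Delta$ further steps $\mathcal I_{j-1}$ lies above a rest state that is above $\Sigma_q$. Its boundary values are $x-q=0.001$ and a reading of $0.999$. We show that in this rest state, in frame $i$,

$$Y_i\ge\ell_1\quad(i\le j-2),\qquad Y_{j-1}\ge5g .$$

For $i=1$ this follows from part 1 of Lemma 7, because $g^2\psi_1\ge59g$ and $V\le\nu_1y$ on $(\ell_0,\ell_1)$.

Now let $2\le i<j$ and assume $Y_{i-1}\ge\ell_1$. Then $P_i\ge Y_i+4g-2$ and $P_{i+1}\ge-1$, so $F(Y_i)\ge Y_i+3g-2$. Since $V(y+)\le y+g$ on $[\ell_0,0)$, we get $Y_i\ge0$.

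The digits $d_2,\dots,d_i$ all equal $\rho-1$, so $x\ge\rho^{i-1}-1$ in frame $i$. Thus $\psi_i\ge0.9$ and $F(Y_i)\ge\nu_iY_i+0.8g^2$. This gives $Y_i\ge5g$.

If moreover $i\le j-2$, then $Y_{i+1}\ge-1/\rho$, so $P_{i+1}\ge0$. Also $\psi_{i-1}\ge\rho+4$, so $Y_{i-1}\ge\ell_{C+1}$ and $F(Y_i)\ge g^2+9g-2$. The force now exceeds both terms of the maximum in the profile. Hence $Y_i\ge\ell_1$.

Pass to frame $j-1$ for the number $q+1$. There $x\ge-1.1$, $Y_{j-1}\ge5g$ and $P_j\ge g-1$. Part 2 of Lemma 7, applied inward, gives $Y_i\ge\ell_1$ for $i\le j-2$, and hence $P_i\ge0$ for $i\le j$.

So the arm is above $\Sigma_{q+1}$ when the reading is $0.999$. For $j=2$ the same is immediate from the definition. From then on, (L) applies to $\Sigma_{q+1}$.

**The timer expires.** By (b), the reading reaches $1.001$ by time $t^*+0.001\tau$. In the old frame $j-1$ we then have $S_j<-1-\sigma$. By (a), within $O(\Delta)$ steps $P_j$ falls to at most $-2$, and then $Y_j$ falls to its next site.

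In the new frame we have $Y_j\le0$ and $x\le-0.9$. By Lemma 8, the bounds in part 3 of Lemma 7 hold on $\mathcal I_{j-1}$ after $\Delta$ more steps.

If the lowest digit of $q+1$ is less than $\rho-1$, the arm is now below $\Sigma_{q+1}$. Otherwise $F(Y_2)\le-h-1$ in frame $2$. Then (a) takes $Y_2$ to $\ell_0$, which lowers $P_3$ by one. This repeats outward up to the new timer, and takes $O(\Delta)$ steps.

The upper and lower bounds now agree except at the new timer. By (L), its reading at time $t^*+0.002\tau$ is at most $0.01$. The bound on $x$ follows from its speed. ∎

### C.5 Resetting

**Lemma 10.** *Suppose the arm is in state $\Sigma_{m-1}$, whose timer is $Z$. Suppose $x$ stays in $[-0.3,m-1.9]$, and is at least $m-2.1$ until the reading is $0.999$. Then $Z$ reaches $-E$ within another $0.002\tau+O(\Delta)$ steps.*

*Suppose $x$ later descends to $-0.3$, passing through $0$ at speed at least $0.6/\tau$. Then $Z$ stays at $-E$ and the arm enters the state $\Sigma_0-\mathbf w$. Its reading is the time since $x$ passed $0$, divided by $\tau$, up to an error $0.002$.*

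*Proof.* By (U), the arm stays below $\Sigma_{m-1}$. Once $Z\le-1.001$, fact (a) gives $P_{K+1}\le-2$ and then $Z\le-E$.

Now add $\mathbf w$ to the coordinates. All entries of $\Sigma_{m-1}$ were at least $-h-1$, so at reading $0.999$ the arm is above the zero configuration. That configuration is a floor for $x\ge0.001$.

It also lies above $\Sigma_0$, so (L) applies to $\Sigma_0$ once $x$ drops below $0.001$. After $x\le-0.001$ has held for $\Delta$ steps, Lemmas 7 and 8 put the arm below $\Sigma_0$. From then on its timer falls by $\varepsilon$ per step. ∎

### C.6 The clock

*Proof of Theorem 4.* **The chain.** Put $\Lambda=D^KE/150$ and $H=180000\Lambda\rho^7=O(\rho^8)$. The chain consists of a clock $y_0$ between two arms.

The right arm has $M=600\rho^7$ and is driven by $x=3y_0/H$. From now on $\tau$ refers to this arm. The left arm is the negative of an arm with $M=900\rho^7$, driven by $x'=m-2.2-x$. We mark its variables with primes, so $\tau'=1.5\tau$. The force on the clock is $Y_1-Y_1'$. All couplings satisfy Definition 2.

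The clock will keep $x$, and hence $x'$, in $[-0.3,m-1.9]$, at speed $O(1/\tau)$. Apply Lemma 8 to $\mathcal I_K$ over successive windows of length $\Delta$. It shows that each arm stays within $O(\rho)$ of its linear solution.

That solution has $Y_1=\varphi x+D^KZ$ with $\varphi=O(1)$. In a rest state, $Y_1$ differs from this by at most $4D^{K-1}E<\Lambda/10$. So, outside the times when an end cell is falling quickly and the following $\Delta$ steps, the force on the clock is

$$2\varphi x+\text{const}+D^K(Z-Z')$$

up to an error $\Lambda/2$. A step of an end cell changes this by $150\Lambda$.

Measure $y_0$ in units of $\gamma\Lambda$, so that one unit of $x$ is $100\tau$ units. After a fixed increasing affine change of variable, the argument of the clock's response is

$$y_0+100\pm1\ \text{ in upward sweeps},\qquad y_0-50\pm1\ \text{ in downward sweeps}.$$

During a change of direction it lies between these bounds.

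**The clock's response.** Choose integer marks $c_0<c_1<\cdots$ from $x=-0.3$ to $x=m-1.9$, with gaps in $[94,106]$. Define

$$f_0(I)=\begin{cases}c_i,&|I-c_i|\le12,\\ c_i+25,&c_i+12<I\le c_i+50,\\ c_i+25\ \text{ or }\ c_i+75,&c_i+50<I<c_{i+1}-12.\end{cases}$$

There is one binary choice for each gap, and $f_0$ is constant beyond the first and last marks. In the *end zones*, where $x$ is within $0.01$ of an end, take gaps $100$ and the choice $25$. The clock never moves more than $130$ units in a step.

In an upward sweep the clock goes from $c_i$ to $c_{i+1}$, or from $c_i+25$ to $c_{i+1}+25$, regardless of the binary choices. By choosing the gaps as it advances, we can make $x$ follow any speed in $[0.94,1.06]/\tau$, up to an error $o(1)$ in position.

In a downward sweep the clock spends one or two steps in each gap, according to the binary choice. Whatever the gaps are, we can thus make $x'$ follow any speed in $[0.94,1.06]/\tau'$. This does not affect the upward sweep.

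**The end cells.** While an end cell is the timer and its reading is between $0.01$ and $0.9$, its force is constant and it affects no other cell. The arguments of its response decrease strictly with its position. We can therefore redefine the response on this stretch, keeping it nondecreasing, to obtain any schedule with speeds between $\varepsilon$ and $10\varepsilon$. We use speed $\varepsilon$ in the last $2p$ steps, and repeat the change periodically under $\mathbf w$.

**One cycle.** Start from the following configuration, with both timers falling at their speeds $\varepsilon$ and $\varepsilon'$.

- The clock rests at $x=-0.3$.
- The right arm is in state $\Sigma_0$ with reading $0.56$.
- The left arm is in state $\Sigma_{m-1}$ with reading $0.9$.

The cycle has four stages.

1. By Lemma 10, $Z'$ takes its step after about $0.1\tau'=0.15\tau$ steps. The clock starts upward and leaves the end zone when the right reading is $0.72\pm0.01$.

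2. Apply Lemma 9 for $q=0,\dots,m-2$. Each required speed lies in $[0.94,1.06]/\tau$, and we choose the gaps accordingly. The right arm reaches $\Sigma_{m-1}$, and the clock continues to its last mark. By Lemma 10, the left arm reaches $\Sigma_0-\mathbf w$.

3. Schedule $Z$ to read $0.9$ when the left timer reads $0.65$. Between $0.7\tau$ and $0.82\tau$ steps are available for $0.89\tau$ lattice steps, so this is possible. Then $Z$ takes its step. The clock starts downward and leaves the end zone when the left reading is $0.72\pm0.01$.

4. Apply Lemma 9 to the left arm, using the binary choices, and Lemma 10 to the right arm. The clock reaches its first mark before the right timer reads $0.5$. Schedule $Z'$ to read $0.9$ exactly when that timer reads $0.56$. Between $0.16\tau$ and $0.32\tau$ steps are available for $1.335\tau$ lattice steps, so this is possible.

The configuration and its last $p$ increments now equal the initial ones, with both arms translated by $-\mathbf w$ in their own coordinates. This translation leaves the force on the clock unchanged, so it is a symmetry of the chain. The cycle therefore extends to a run for all times.

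Throughout the run, each force is within $O(\rho)$ of $s_jy_j+c_j$ for suitable constants, and each speed is $O(\gamma\rho)$. So the run is balanced. In $m$ cycles the clock has range at most $Hm/3$, and the other cells have range $O(\rho m)$. The clock moves at least $m$ times in each cycle. ∎

## D Proof of the Main Result

*Proof of Theorem 5.* We may assume $\delta<1$. Choose $p$ with $1/(p-2)\le\delta/10$, and take $A,A'$ from Theorem 3. Then choose $K$ with $9(A'+1)/(K-1)\le\delta/10$.

Take the couplings from Theorem 4, the echoes from Theorem 3, and then the run from Theorem 4. Theorem 3 with $R=Hm$ gives an input with a number of centers that depends only on $\delta$, with $O(m^{1+\delta/4})$ points, and with at least $m^2-1$ iterations.

Given a large $n$, we can choose $\rho$ so that this input has fewer than $n$ points and $m=\Omega(n^{1/(1+\delta/4)})$. Put the remaining points in one distant cluster with its own center. For large $n$ we have $m^2-1\ge n^{2-\delta}$. ∎

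*Proof of Corollary 6.* Adding a distant point with its own center shows that $T_{k+1}(n+1)\ge T_k(n)$. Hence Theorem 5 gives the lower bounds for all larger $k$, as long as $k=o(n)$. Proposition 1 gives the upper bounds. ∎
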